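# Silence Is Golden:

Claude

*Autonomous unpublished manuscript*

# A Codd Theorem for Belief Databases with a Silent User

## ABSTRACT

A belief database is stored as a *canonical Kripke structure*, and belief queries are compiled into relational queries over its tables. We ask the converse question: what else can a relational query learn about beliefs from these tables? We call a first-order query over the edge and valuation tables *invariant* if its answer depends only on the entailed beliefs, regardless of which ones were stated explicitly. Throughout, databases have at least three users and at least one base statement.

We define a *belief calculus* with variables for belief paths and with *infinitely nested* periodic beliefs, such as "Bob believes that Alice believes that Bob believes ...". We prove that it expresses exactly the invariant queries on databases with a *silent user*, i.e. a user who occurs in the belief path of no annotation. Both translations are effective. We then prove that no such theorem holds over all databases: for a fixed schema, no recursively enumerable set of invariant queries contains every invariant query up to equivalence.

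## 1. INTRODUCTION

Gatterbauer, Balazinska, Khoussainova and Suciu [9] introduced *belief databases* for communities that curate data together and do not always agree. Users annotate tuples, and each other's annotations, with beliefs. A default rule extends these annotations to nested beliefs of every depth. The resulting infinite theory is stored as a finite Kripke structure, and *belief conjunctive queries* are translated into SQL over its tables.

This design has two query interfaces: the belief language, and the relational language underneath. Some queries in the second only inspect accidents of storage, such as the number of stored worlds. Others are meaningful questions about beliefs. A designer would like the belief language to express all of the latter, just as relational algebra expresses all safe calculus queries by Codd's theorem [4].

Modal logic suggests that there is little to add. First-order properties that are invariant under bisimulation are modal [2, 14], and on finite rooted structures one only needs the further modality "in every world" [5]. For belief databases, this prediction fails in two ways.

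First, a self-join of the edge table computes beliefs of *infinite* depth. We show that such beliefs, together with quantification over belief paths, are all that first-order belief logic is missing, provided some user has stayed silent. An unused guest account suffices. Second, without this proviso the gap cannot be closed by *any* language with an effective translation into invariant first-order queries.

We assume at least three users and one base statement, and we study first-order queries over the edge and valuation tables. Our contributions are as follows:

- We exhibit infinitely nested beliefs in the running example of [9] (Sect. 2).
- We define invariant queries and the belief calculus (Sect. 3).
- We prove the calculus complete on databases with a silent user, and derive limits on what invariant queries can say (Sect. 4).
- We give the translation into the calculus (Sect. 5).
- We prove that, over all databases, the invariant queries have no effective syntax (Sect. 6).

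Sections 7 and 8 discuss earlier work and conclude. All proofs are in the appendix.

## 2. MOTIVATING EXAMPLE

In the example of [9], Alice, Bob and Carol record animal sightings. Four worlds are stored: the root #0, Alice's beliefs #1, Bob's beliefs #2, and Bob's beliefs about Alice #3. Only #3 contains the comment 'black feathers'. A row $E(y,i,z)$ says that user $i$ leads from world $y$ to world $z$. We write $C(y,x)$ if world $y$ believes comment $x$. Consider three queries:

$$
\begin{aligned}
q_1(x) &\;:\!-\; C(y,x),\ C(z,x),\ y\neq z\\
q_2(x) &\;:\!-\; C(y,x)\\
q_3(x) &\;:\!-\; E(y,\text{Bob},z),\ E(z,\text{Alice},y),\ C(y,x)
\end{aligned}
$$

Query $q_1$ depends on storage. It does not return 'black feathers'. Now let Carol state that Bob believes that Alice believes this comment. She already believed so by default, and no belief changes. But new worlds are stored, and $q_1$ returns the comment.

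Query $q_2$ is unaffected by such inserts. It returns the comments believed along *some* belief path.

Query $q_3$ asks for a cycle in the stored graph, so it appears to depend on storage as well. Yet every belief database has exactly one such cycle. The query returns the comments believed along

$$\text{Bob}\cdot\text{Alice}\cdot\text{Bob}\cdot\text{Alice}\cdots\text{Bob}\cdot\text{Alice}$$

for all sufficiently long repetitions, however deep the annotations are. Here these are 'found feathers' and 'black feathers'.

## 3. FORMAL SETUP

### 3.1 Belief databases

We recall the model of [9]. Attribute values are positive integers, and the users are $U=\{1,\dots,m\}$. A *belief path* is a word over $U$ in which adjacent letters differ. A *belief statement* $\Box_w t^s$ consists of a belief path $w$, a tuple $t$ and a sign $s\in\{+,-\}$. It is a *base statement* if $w=\varepsilon$. A set of signed tuples is *consistent* if no tuple has both signs and no two positive tuples of a relation share a key.

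A *belief database* $D$ is a finite set of statements such that each $D_w=\{t^s\mid \Box_wt^s\in D\}$ is consistent. **We always assume that $m\ge3$ and $D_\varepsilon\neq\emptyset$.** The *theory* $\bar D$ is given by the message board assumption:

$$\bar D_\varepsilon=D_\varepsilon,\qquad \bar D_{i\cdot w}=D_{i\cdot w}\cup\{t^s\in\bar D_w\mid D_{i\cdot w}\cup\{t^s\}\text{ is consistent}\}.$$

By induction, every world $\bar D_w$ is nonempty.

The *states* of $D$ are the prefixes of the paths in its statements. We write $d$ for the largest length of a state, and $dss(w)$ for the longest suffix of $w$ that is a state. The *canonical Kripke structure* $K(D)$ has root $\varepsilon$ and stores $\bar D_z$ at state $z$. It has an $i$-edge from $z$ to $dss(z\cdot i)$ whenever $z\cdot i$ is a belief path. Following a belief path $w$ from the root leads to $dss(w)$, and $\bar D_w=\bar D_{dss(w)}$ [9, Thm. 17 and its proof]. Note that $dss(w)$ depends only on the last $d$ letters of $w$.

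DEFINITION 1 (EQUIVALENCE). *Two belief databases are* equivalent *if they have the same users and the same theory.*

LEMMA 2 (PADDING). *Let $P$ be a finite prefix-closed set of belief paths that contains the states of $D$. Then $D[P]=\{\Box_wt^s\in\bar D\mid w\in P\}$ is equivalent to $D$, and its set of states is $P$.*

### 3.2 Internal queries

We view $K(D)$ as a relational structure with two sorts: states, and the values that are users or occur in tuples of $D$. Its relations are $\mathit{Root}(z)$, $U(x)$, $E(z,x,z')$, and $V_R^s(z,\bar x)$ for each relation name $R$ and sign $s$. The last holds if $R(\bar x)^s\in\bar D_z$.

DEFINITION 3 (INVARIANT QUERY). *An* internal query *is a first-order formula over this structure whose free variables are value variables. It may use equality on both sorts, and order and constants on values. Its* rank *is the nesting depth of its state quantifiers. It is* invariant *if it has the same answer on equivalent databases.*

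### 3.3 The belief calculus

DEFINITION 4 (BELIEF CALCULUS). *A* path term *$\pi$ has one of the forms*

$$\bar w,\qquad X\cdot\bar w,\qquad \bar u^{\,\omega}\cdot\bar w,$$

*where $X$ is a path variable, $\bar u$ and $\bar w$ are sequences of value variables and constants, and $|\bar u|\geq2$. The third form is a* limit *of* period *$|\bar u|$. Formulas are built from atoms $\Box_\pi R^s(\bar x)$, atoms $U(x)$ and comparisons of values, using Boolean connectives and quantifiers over values and belief paths. A* calculus query *has no free path variables.*

For the first two forms, an atom holds if the statement it denotes is in $\bar D$. A limit atom holds if $\Box_{\bar u^j\cdot\bar w}R^s(\bar x)$ holds for all sufficiently large $j$. Atoms on words that are not belief paths are false. Path variables cannot be compared.

Since all worlds are nonempty, the formula $ok(\pi)=\bigvee_{R,s}\exists\bar x\,\Box_\pi R^s(\bar x)$ says that $\pi$ denotes a belief path. Hence $\forall x\,(U(x)\to ok(X\cdot x))$ says that $X=\varepsilon$.

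EXAMPLE 5. *Queries $q_2$ and $q_3$ are $\exists X\,\Box_X\mathit{Comments}^+(\_,x,\_)$ and $\Box_{(\mathrm{Bob}\cdot\mathrm{Alice})^\omega}\mathit{Comments}^+(\_,x,\_)$. The sentence $\forall X\,\Box_Xt^+$ says that $t$ is a base tuple and is common belief among all users.*

### 3.4 Discussion

Internal queries model SQL without recursion or aggregation. They read the tables that the query translation of [9] reads, with tuple ids joined away. We exclude the suffix table, the depth table and the explicitness flag, which serve updates in [9].

Every belief conjunctive query is a calculus query. In particular, an "unstated negative" belief of [9] is expressed by quantifying over a different positive tuple with the same key.

## 4. COMPLETENESS

DEFINITION 6 (SILENT USER). *A user is* silent *in $D$ if she occurs in the belief path of no statement of $D$.*

Carol is silent in the original example, since she inserted only a base tuple. Any system obtains a silent user by registering an account that no annotation mentions. This changes no belief along paths of the other users.

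THEOREM 7 (COMPLETENESS).
*(1) Every calculus query can be effectively translated into an invariant internal query that agrees with it on all belief databases.*

*(2) Every invariant internal query can be effectively translated into a calculus query that agrees with it on all belief databases with a silent user. For rank $q$, limits of period at most $7^q$ suffice.*

Invariance here is that of Def. 3. It refers to all equivalent databases, including those in which the silent user has added redundant annotations.

The next proposition shows that limits cannot be dropped. It also uses Theorem 7 to prove a lower bound for internal queries.

PROPOSITION 8 (SEPARATIONS). *The following hold even on databases with a silent user.*

*(1) For $p\ge2$, the sentence $\Box_{(1\cdot2\cdots p)^\omega}t^+$ is not equivalent to any calculus sentence whose limits all have period less than $p$.*

*(2) No internal query says that $t$ is believed along all belief paths over users 1 and 2.*

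The sentence in (1) is an internal query of rank $1+\lceil\log_2p\rceil$, obtained by repeatedly halving the cycle. So the period bound in Theorem 7 must be exponential. By (2), common belief between two users is not first-order over these tables, although common belief among all users is.

## 5. TRANSLATION

This section gives the algorithm for Theorem 7(2). Let $Q$ have rank $q$. Since $Q$ is invariant, we may evaluate it on any padding of $D$. We pad with all belief paths of length at most $k$, where $k$ is a large multiple of $k_0=12\cdot(7^q)!$. Call the resulting Kripke structure $B_k$. An edge of $B_k$ appends a letter, and drops the first letter if the length would exceed $k$. The structure is needed only for the analysis, and the output does not depend on $k$.

**Descriptions.** The difficulty is that $Q$ can compare states, whereas the calculus cannot compare paths. We therefore give each state variable a symbolic *description*. It consists of a long *anchor* $c$ and short sequences $\bar v,\bar w$ of value variables. There are four kinds:

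| kind | state | anchor $c$ | path term |
|---|---|---|---|
| short | $\bar w$ | none | $\bar w$ |
| middle | $c\cdot\bar w$ | a path of length $k/2$, held in a variable $X$ | $X\cdot\bar w$ |
| deep | $\bar v\cdot c\cdot\bar w$ | a path of length $k-e$, held in $X$, with its first letter held in a variable $f$ | $X\cdot\bar w$ |
| periodic | $\bar v\cdot c\cdot\bar w$ | the last $k-e$ letters of $\cdots\bar u\bar u\bar u$ | $\bar u^{\,\omega}\cdot\bar w$ |

In the last two kinds, $e$ is a fixed number with $|\bar v|+|\bar w|\le e$. Several descriptions may share an anchor. The *size* of a description is the largest of $|\bar u|,|\bar v|,|\bar w|,e$. Its *margin* is infinite for the short kind, $|\bar w|$ for the middle kind, and $\min(|\bar v|,|\bar w|)$ otherwise.

For a description $\Delta$ with path term $\pi$, let $\mathit{wf}(\Delta)$ be the conjunction of $ok(\pi)$ and, where applicable, $X\ne\varepsilon$ and $ok(\bar v\cdot f)$. For the periodic kind, $f$ is the variable of $\bar u$ with which $c$ begins. It does not depend on $k$, because all periods used will divide $k_0$.

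**Algorithm 1:** Translation of an internal formula.

**Input:** A formula $\psi$ of rank at most $j$, and descriptions $\delta$ of margin at least $7^j$ for the state variables in scope.

**Output:** A calculus formula $\psi^\delta$.

1. Keep Boolean connectives, value quantifiers and atoms without state variables.
2. Replace $V_R^s(z,\bar x)$ by $\Box_\pi R^s(\bar x)$, where $\pi$ is the path term of $z$. Replace $\mathit{Root}(z)$ by *true* if $z$ has the empty short description, and by *false* otherwise.
3. Replace $z=z'$ as follows.
   - If both are short, or they share a middle or deep anchor, require $\bar v=\bar v'$ and $\bar w=\bar w'$ as sequences.
   - If both are periodic, write out both words for $k=k_0$ and require them to be equal.
   - Otherwise write *false*.
4. For $E(z,x,z')$, append $x$ to the description of $z$, and drop the first variable of $\bar v$ if $|\bar v|+|\bar w|$ now exceeds $e$. Require $ok(\pi\cdot x)$, and equate the new description with that of $z'$ as in step 3.
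5. For $\exists z\,\chi$, let $r=7^{j-1}$ and let $\beta$ be the largest size in $\delta$, or 0 if $\delta$ is empty. Recurse with $j-1$ and output
$$\bigvee_\Delta\ \exists(\text{new variables of }\Delta)\ \big(\mathit{wf}(\Delta)\wedge\chi^{\delta,\,z\mapsto\Delta}\big).$$
Here $\Delta$ ranges over the descriptions of margin at least $r$ and size at most $\beta+3r+1$. Their sequences $\bar v,\bar w$ consist of new variables. Their anchor, if any, is new or taken from $\delta$.

The translation of $Q$ is $Q^\emptyset$, computed with $j=q$.

Step 3 treats different path variables as if they held unrelated words. The silent user justifies this. A belief path forgets everything that precedes an occurrence of her, so each nonempty path has many long, unrelated copies with the same beliefs.

## 6. INCOMPLETENESS

### 6.1 No effective syntax

Without a silent user, a state may be reached by only one belief path. Padding cannot duplicate such a state, so counting states can become invariant. One might hope to capture this by adding some guarded form of counting to the calculus. This is impossible.

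THEOREM 9 (NO EFFECTIVE SYNTAX). *There is a fixed schema with the following property. For every recursively enumerable set $\mathcal L$ of invariant internal sentences, there is an invariant internal sentence with which no member of $\mathcal L$ agrees on all belief databases.*

Hence every query language that has an enumerable syntax and compiles into invariant internal queries misses some invariant query. In particular, the silent user cannot be omitted from Theorem 7(2).

The proof builds, from a counter machine, two databases that have one and two marked states. Belief paths reach these states by retracing the machine's run backwards. If the machine never halts, each marked state has a unique path, and an invariant query can count them. If it halts, padding copies them many times, and no invariant query separates the two databases. First-order logic cannot see which case applies. So an invariant query that separates the databases is a certificate that the machine never halts.

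### 6.2 Future work

We do not know whether Theorem 7 extends to aggregation or to the suffix table. The proof of Theorem 9 uses unboundedly many users, which leaves open the case of a fixed set of users and tuples.

## 7. RELATED WORK

*Belief databases*, their canonical Kripke structure and the translation of conjunctive queries are due to Gatterbauer et al. [9]. We know of no earlier converse to that translation. The structure is essentially an Aho–Corasick automaton [1], and hence a definite automaton [13]. The uniqueness of its cycles is a familiar property of such automata. Our $B_k$ is a variant of the de Bruijn graph, which has also been used to study unification in temporal logic [10].

The closest results are the *modal characterization theorems* of van Benthem [2] and Rosen [14]. Otto [12] treats the global modality in the finite, by passing to covers without short cycles and applying locality. Dawar and Otto [5] treat rooted frames, and find that finite transitive frames need a new modality. We borrow from this work the plan of evaluating an invariant formula on a convenient equivalent structure. Our setting differs in three ways: (i) short cycles cannot be removed from canonical Kripke structures, which is why limits appear; (ii) queries quantify over users and data; and (iii) the existence of a characterization depends on the silent user.

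*Undecidability of invariance* is well known for bisimulation; see [3] for a recent account. It does not exclude an effective syntax, since modal logic is one. Stolboushkin and Taitslin [15] proved that finite queries have no effective syntax over a specially constructed domain. Theorem 9 concerns a different property and needs no built-in relations. Its proof, like that of Theorem 7, uses classical locality theorems [6, 7, 8].

## 8. CONCLUSIONS

We determined what first-order queries over the edge and valuation tables of a belief database can say about beliefs, given three users and a base statement. With a silent user, they can quantify over belief paths and take periodic limits, and these two additions make first-order belief logic complete. Over all databases, no effectively compiled language is complete.

# APPENDIX

## A. NOMENCLATURE

| | |
|---|---|
| $\bar D$, $K(D)$ | theory and canonical Kripke structure of $D$ |
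| $d$, $dss(w)$ | largest state length; longest suffix of $w$ that is a state |
| $D[P]$ | padding of $D$ with state set $P$ |
| $B_k$ | Kripke structure of the padding with all paths of length at most $k$ |
| $\pi$, $X$ | path term; path variable |
| $\Delta$, $\delta$ | description; assignment of descriptions |

## B. PROOFS

The *$r$-neighborhood* of a tuple is the substructure induced on the elements within distance $r$ of it, with the tuple distinguished. Distance ignores the direction of edges. We use three standard facts about relational structures.

- **(G)** [8] Two tuples of a structure that have isomorphic $7^j$-neighborhoods satisfy the same formulas of quantifier rank at most $j$.
- **(H)** [6, 7] Let all $3^j$-neighborhoods of elements in two structures have fewer than $\gamma$ elements. Suppose each isomorphism type of such neighborhoods occurs equally often in both structures, or more than $j\gamma$ times in both. Then the structures agree on sentences of quantifier rank at most $j$.
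- **(O)** [6] Take two finite linear orders with equally many marked points. If all intervals before, between and after the marks have at least $2^j$ elements, they agree on sentences of quantifier rank at most $j$.

For a fixed database, we can expand value quantifiers into finite conjunctions and disjunctions. An internal formula of rank $j$ then becomes a formula of quantifier rank at most $j$ about the labelled graph of states. We apply (G) and (H) after this expansion.

### B.1 Proof of Lemma 2

All worlds are nonempty, so the states of $D[P]$ are $P$. We compare the theories by induction on the path. They agree at $\varepsilon$. If $i\cdot w\notin P$, both databases copy the world at $w$. If $i\cdot w\in P$, then $D[P]$ states $\bar D_{i\cdot w}$ explicitly. It inherits nothing more, since a member of $\bar D_w$ that is consistent with $\bar D_{i\cdot w}$ is consistent with $D_{i\cdot w}$, and so already lies in $\bar D_{i\cdot w}$. □

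### B.2 Proof of Theorem 7

Here $d$ and $dss$ always refer to $D$. Call two belief paths *alike* if both are empty, or if they have the same last letter and the same $dss$. Alike paths admit the same continuations, with the same worlds. So they satisfy the same calculus formulas.

**(1)** We translate $\Box_{\bar w}R^s(\bar x)$ by requiring that adjacent letters differ, following $\bar w$ from the root, and consulting $V_R^s$.

For a quantifier $\exists X$, we treat $X=\varepsilon$ as a separate disjunct. A nonempty $X$ is represented by its last letter $i$ and the state $z=dss(X)$. The pairs that arise are exactly those with $\exists y\,E(y,i,z)$. An atom on $X\cdot\bar w$ checks that $i\cdot\bar w$ is a belief path and follows $\bar w$ from $z$.

A limit atom first checks that $u\cdot u\cdot w$ is a belief path. For $j\ge d$, the state $dss(u^j)$ does not depend on $j$, so following $u$ from it leads back to it. No other state $z$ has this property. Indeed, $z\cdot u^j$ would be a belief path leading to $z$, which gives $z=dss(z\cdot u^j)=dss(u^j)$. So the atom is translated by selecting the state with a $u$-cycle and following $w$ from it.

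The resulting query is invariant because the calculus refers only to $U$ and $\bar D$.

**(2)** The sizes produced by step 5 are at most $\sum_{j=1}^q(3\cdot7^{j-1}+1)\le7^q$. This gives the bound on periods. Fix $D$ with a silent user, and a multiple $k$ of $k_0$ that is sufficiently large in terms of $q$ and $d$. We show in six steps that $Q^\emptyset$ computes the answer of $Q$ on $B_k$. Lemma 2 and invariance then finish the proof.

(2a) *Generic anchors.* Call a family of words *generic* if no word of length $k/4$ occurs at two different places in it, whether in one member or in two. Take a generic family of fewer than $q$ words of length at most $k$. Let $x$ be a nonempty belief path, $f$ a user, and $k/2\le\ell\le k$. We claim that some belief path of length $\ell$ begins with $f$, is alike to $x$, and keeps the family generic when added.

There is a path $x'$ of length at most $d+1$ such that every belief path ending in $x'$ is alike to $x$. If $|x|>d$, take the last $d+1$ letters of $x$. Otherwise take $x$, preceded by the silent user unless it already begins with her. This works because no state contains her.

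Start the new word with $f$ and end it with $x'$. Fill the gap from left to right, choosing each letter uniformly among the $m-1\ge2$ letters that differ from its predecessor. Choose the last letter of the gap to differ from both neighbors. A given factor of length $k/4$ equals a given old factor, or a given factor starting further left, with probability at most $2^{-(k/4-d-3)}$. There are $O(qk^2)$ such pairs, so some choice avoids them all.

(2b) *The induction.* Call a valuation *good* for $\delta$ if

- all descriptions denote belief paths,
- the middle and deep anchors have their prescribed lengths and first letters, and
- these anchors form a generic family.

We prove by induction on $\psi$ that, under a good valuation, $D\models\psi^\delta$ iff $\psi$ holds in $B_k$ of the described states. Step 1 is immediate. Step 2 is correct because anchors are longer than $d$.

(2c) *Equality and edges.* We first observe:

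> (∗) If a described state contains a factor of length $k/3$ of a middle or deep anchor $c$, then its description uses $c$.

A short state is too short to contain this factor. In any other state, all but at most $2(7^q+1)$ letters of the occurrence lie inside the state's own anchor. If that is another middle or deep anchor, the family is not generic. If it is periodic, then $c$ contains a word of length $k/4$ twice, one period apart. This proves (∗).

So a state with anchor $c$ can equal only a state with the same anchor. The two copies of $c$ must then be aligned, since a generic word has no period of at most $7^q+1$. Short and periodic states differ in length. For two periodic descriptions, increasing $k$ by $k_0$ only repeats comparisons already made in their common periodic part. Hence step 3 is correct. Step 4 follows from the definition of $B_k$, where margin at least 1 ensures that there is a variable to drop.

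(2d) *From the calculus to $B_k$.* Suppose a disjunct of step 5 holds. If it introduces a path variable, use (2a) to replace its value by an alike path that makes the valuation good. The disjunct still holds. By induction, the described state satisfies $\chi$.

(2e) *From $B_k$ to the calculus, near witnesses.* Let $\bar y$ be the states described by $\delta$, and suppose $B_k\models\chi(\bar y,z)$. Assume first that $z$ is within distance $2r+1$ of a member of $\bar y$.

Crossing an edge in either direction adds or removes one letter at the right end of $\bar w$, and at most one letter at the left end of $\bar v$. For short and middle states, only $\bar w$ changes. So $z$ has a description of the same kind and with the same anchor. Its margin is at least $7r-(2r+1)\ge r$, and its size is at most $\beta+2r+1$. By induction, the corresponding disjunct holds.

(2f) *Far witnesses.* Now let $z$ have distance more than $2r+1$ from $\bar y$. There are three cases.

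(i) If $|z|\le r$, use a short description.

(ii) If $r<|z|<k-r$, write $z=c\cdot w$ with $|w|=r$. By (2a), choose a new anchor $c'$ of length $k/2$ alike to $c$, and put $z'=c'\cdot w$. Within distance $r$ of $z$ or $z'$, edges only append letters and the root does not occur. So $c\cdot w'\mapsto c'\cdot w'$ is an isomorphism of the two $r$-neighborhoods.

(iii) If $|z|\ge k-r$, write $z=v\cdot c\cdot w$ with $|v|=|w|=r$. Then $|c|=k-e$ with $2r\le e\le3r$. If $c$ has a period of at most $e+1$, use a periodic description. Otherwise use (2a) to choose a new anchor $c'$ alike to $c$, with the same length and first letter, and put $z'=v\cdot c'\cdot w$.

Each of $c$ and $c'$ occurs at most once in any word of length at most $k+1$. Therefore $v'\cdot c\cdot w'\mapsto v'\cdot c'\cdot w'$ is a bijection from the states containing $c$ to those containing $c'$, and it preserves edges in both directions. It preserves worlds because $c$ and $c'$ are alike and longer than $d$. All states within distance $r$ of $z$ contain $c$, and likewise for $z'$ and $c'$. So the two $r$-neighborhoods are isomorphic.

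Whenever we introduced $z'$, all states within distance $2r+1$ of it contain a factor of $c'$ of length $k/3$. By (∗), none of them is in $\bar y$. Thus $(\bar y,z)$ and $(\bar y,z')$ have isomorphic $r$-neighborhoods, and (G) gives $\chi(\bar y,z')$.

In every case, some witness has a description allowed in step 5, under a good valuation. By induction, its disjunct holds. □

### B.3 Proof of Proposition 8

Let all sequences in a calculus sentence have length at most $\ell$. The *profile* of a path $w$ maps each word $v$ with $|v|\le\ell$, for which $w\cdot v$ is a belief path, to $\bar D_{w\cdot v}$. The profile of $u^\omega$ is that of $u^j$ for large $j$. Suppose two databases over the same users and tuples have

- the same set of profiles,
- the same profile of $\varepsilon$, and
- the same profile of $u^\omega$ whenever $|u|$ is a period used in the sentence.

Then they agree on the sentence. This follows by induction on formulas, matching paths with equal profiles.

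Let $\rho(w)$ be the length of the longest suffix of $w$ that is a factor of $1\,2\cdots p\,1\,2\cdots$. Call this suffix the *run* of $w$. Assume $\ell\ge p$ and take $L>2\ell$.

**(1)** Use $p+1$ users. In $D$, the tuple $t$ is positive at $w$ if $L\le\rho(w)<2L$, and negative otherwise. In $D'$, it is also positive if $\rho(w)\ge3L$. Both theories arise by annotating the factors of length at most $3L$, so user $p+1$ is silent.

A continuation of length at most $\ell$ that breaks the run has $\rho\le\ell$, and is negative. So a profile is determined by the last letter and the signs at $\rho(w),\dots,\rho(w)+\ell$. These signs change at most once, and every such pattern occurs in both databases with each last letter in $\{1,\dots,p\}$. The profiles of $\varepsilon$, of paths ending in $p+1$, and of limits of period less than $p$ are entirely negative in both. So the sentence does not separate $D$ from $D'$, whereas $\Box_{(1\cdots p)^\omega}t^+$ does.

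**(2)** Use four users and $p=2$. In $D$, the tuple $t$ is negative if $\rho(w)=L$, and positive otherwise. In $D'$, it is negative only if the run has length $L$ and is preceded by user 3. Both theories have finite annotations in which user 4 is silent.

In both databases, a profile is entirely positive or has a single negative sign along the continued run, and the same profiles occur. Those of $\varepsilon$ and of all limits of period at most $\ell$ are entirely positive. So the sentence does not separate $D$ from $D'$, yet only $D'$ has the property.

An internal query defining the property would be invariant. By Theorem 7(2), some calculus sentence would then separate all these pairs, a contradiction. □

### B.4 Proof of Theorem 9

The schema is $\mathit{Succ}(\underline x,x')$, $\mathit{Next}(\underline u,u')$, $\mathit{Conf}(\underline u,\sigma,x,y)$ and $\mathit{Flag}(\underline x)$. A path or state is *live* if it believes $\mathit{Flag}(1)^+$, and *marked* if it believes $\mathit{Flag}(2)^+$.

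Let $M$ be a deterministic two-counter machine, started in state $\sigma_0$ with zero counters. The set of such machines that never halt is not recursively enumerable [11]. We proceed in five steps.

**(1) The databases $D_{n,1}$ and $D_{n,2}$.** Let $n\ge3$. The users are

- four special users $g,h,a,b$,
- *numbers* $\hat0,\dots,\hat n$, and
- *configurations* $(\sigma,x,y,\tau)$, where $\sigma$ is a control state and $0\le x,y\le\tau\le n$.

Let $c_0=(\sigma_0,0,0,0)$. We number the users in the order $g,h,a,b,c_0,\hat0,\dots,\hat n$, followed by the other configurations in lexicographic order.

The base tuples of $\mathit{Succ}$ give the successor on numbers. Those of $\mathit{Conf}$ give the control state of each configuration, coded by a constant, and its counters $\hat x,\hat y$. A configuration is *final* if $\sigma$ is the halting state or $\tau=n$. For every other configuration, $\mathit{Next}$ gives the result of one step of $M$, with $\tau$ increased by 1.

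Each configuration $u_1$ determines a path $g\cdot u_\ell\cdots u_1$, where $\mathit{Next}(u_i,u_{i+1})$ holds and $u_\ell$ is final. Let $w_0$ be the path of $c_0$, and let $w^*=w_0\cdot(ab)^n$. We call its last $2n$ positions the *tail*. Let $T$ consist of the nonempty prefixes of all these paths, including $w^*$. A path in $T\setminus\{g\}$ is *halted* if its second letter has the halting state, and *expired* otherwise. The states are

$$P=\{\varepsilon\}\cup U\cup T\cup\{i\cdot w\mid w\in T,\ i\ne g\}.$$

We annotate every state with a sign for both flags. The live states are $w$ for expired $w$, and $h\cdot w$ for halted $w$. In $D_{n,\kappa}$, the marked states are the live states ending in $c_0\cdot(ab)^j$ with $j\in Z_\kappa$, where

$$Z_1=\{\lfloor n/3\rfloor\},\qquad Z_2=\{\lfloor n/3\rfloor,\,2\lfloor n/3\rfloor\}.$$

Thus $K(D_{n,\kappa})$ has exactly $\kappa$ marked states.

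Every state of length at least 2 contains $g$ exactly once, in first or second position. It follows that a belief path is live iff it *equals* an expired path or *ends in* $h\cdot w$ with $w$ halted.

**(2) Answers stabilize at a computable point.** We claim that, from $M$ and any internal sentence $Q$, one can compute $n(Q,M)$ such that for each $\kappa$ the answer of $Q$ on $D_{n,\kappa}$ is constant for $n\ge n(Q,M)$.

Identify each path of $T$ with its last *node*, which is $g$, a configuration, or a tail position. If $w\in T$ has node $\nu$, give the state $i\cdot w$ the name $(i,\nu)$, and give $w$ the name $(g,\nu)$. If $w$ is halted, exchange the names $(g,\nu)$ and $(h,\nu)$. Now the live states are exactly $(g,\nu)$ for $\nu\neq g$.

The root has an edge to each one-letter state. From any other state, with last letter $j$, the edge labelled $i\ne j$ leads to:

- $(j,g)$, if $i=g$;
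- $(l,\nu')$, if the state is $(l,\nu)$ and appending $i$ leads from $\nu$ to a child $\nu'$ in $T$, except that $l=g$ and $l=h$ are exchanged when $\nu=g$ and $i$ has the halting state;
- the one-letter state $i$, otherwise.

These rules refer only to single steps of $M$. They never ask whether a configuration eventually halts. Users and names can be coded as tuples over $\{0,\dots,n\}$ with finitely many tags. So $K(D_{n,\kappa})$, including its order on values, is first-order interpretable in $(\{0,\dots,n\},<,Z_\kappa)$. The interpretation is computable from $M$ and independent of $n$ and $\kappa$. Once $n$ exceeds the constants of $Q$ and the codes of the control states, each of these denotes a definable user.

Translate $Q$ through the interpretation. Fact (O), applied to the quantifier rank of the result, gives $n(Q,M)$.

**(3) If $M$ halts, no invariant $Q$ separates the databases.** Let $Q$ have rank $q$. Take $n$ larger than the halting time and sufficiently large in terms of $q$. Then $w_0$ is halted.

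Pad both databases with the prefixes of $\hat\jmath\cdot h\cdot w^*$ for $0\le j\le n$. The padded structures have $n+2$ live copies of the tail: one on each of these paths, and one on $h\cdot w^*$. The two structures are identical except for the marks on these copies.

Each copy is a directed path that is entered from outside only at its first state. An edge leaving a copy goes to a one-letter state, to $a\cdot g$, or to $b\cdot g$. The edges that leave a state other than the last depend only on its last letter.

Expand the value quantifiers of $Q$. Split each state quantifier into a quantifier over the copies and a finite Boolean combination over all other states. Regard edges to or from these other states as unary labels. For both databases, we obtain the same sentence of quantifier rank at most $q$ about $n+2$ disjoint labelled paths.

Here $3^q$-neighborhoods have at most $2\cdot3^q+1$ elements. Those containing an end of a path contain no mark, and are the same in both structures. Any other neighborhood is determined by the last letter of its center and the offset of its mark, of which there is at most one. The same such types occur in both structures, each on all $n+2$ paths. By (H), $Q$ agrees on the padded structures.

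By invariance, $Q$ agrees on $D_{n,1}$ and $D_{n,2}$ for all large $n$. By (2), it does so already for $n=n(Q,M)$.

**(4) If $M$ never halts, an invariant sentence separates them for all $n$.** Let $\theta_M$ be the calculus sentence stating the following, where $\mathit{Succ}$, $\mathit{Next}$ and $\mathit{Conf}$ refer to positive base tuples.

(i) $\mathit{Succ}$ is injective, and $\hat0$ is not in its range. $\mathit{Conf}(c_0,\sigma_0,\hat0,\hat0)$ holds. If $\mathit{Next}(u,u')$ holds, then both have $\mathit{Conf}$ tuples, related by one step of $M$ with $\mathit{Succ}$ as increment and $\hat0$ as zero.

(ii) No path of length at most 1 is live. Every marked path is live and ends in $a$ or $b$.

(iii) Suppose $X\cdot y\cdot u$ is live and $u$ has a $\mathit{Conf}$ tuple. If $u$ has a $\mathit{Next}$ tuple, then $\mathit{Next}(u,y)$ holds and $X\cdot y$ is live. If it has none, then $y=g$, and either $u$ has the halting state or $X=\varepsilon$.

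(iv) Suppose $X\cdot y\cdot u$ is live and $u\in\{a,b\}$. Then $X\cdot y$ is live, and either $y\in\{a,b\}$ or $(y,u)=(c_0,a)$.

By the description of live paths in (1), every $D_{n,\kappa}$ satisfies $\theta_M$. Let $Q_M$ be the conjunction of the translation of $\theta_M$ with "there are two distinct marked states". It holds on $D_{n,2}$ and fails on $D_{n,1}$.

To show that $Q_M$ is invariant, let $D$ be *any* database satisfying $\theta_M$. By the key constraints, $\mathit{Succ}$, $\mathit{Next}$ and $\mathit{Conf}$ are partial functions. By (i), iterating $\mathit{Next}$ from $c_0$ follows the true run of $M$, and so never meets the halting state. By (ii) and (iii), at most one live path ends in $c_0$, and it begins with $g$. By (iv), every live path ending in $a$ or $b$ extends this path by a prefix of $abab\cdots$.

All these extensions are shorter than $d$. Otherwise, putting a user other than $g$ in front of one would leave its $dss$ unchanged. This would give a live path that ends in $a$ or $b$ and does not begin with $g$.

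Two distinct marked paths have the form $w$ and $w\cdot v$ with $v\neq\varepsilon$. Suppose they lead to the same state. It is not the root, so they have the same last letter. Then every $w\cdot v^j$ is a marked belief path, contradicting the bound on length. So distinct marked paths lead to distinct states. Every state is reached by some path, hence the number of marked states equals the number of marked paths. This number and the truth of $\theta_M$ depend only on the users and the theory. So $Q_M$ is invariant.

**(5) Conclusion.** Suppose $\mathcal L$ contains an equivalent of every invariant sentence. Given $M$, enumerate $\mathcal L$ and search for a sentence $Q$ that separates $D_{n,1}$ from $D_{n,2}$ at $n=n(Q,M)$. Each test is a finite computation. By (3), the search fails if $M$ halts. By (4), it succeeds if $M$ never halts. This makes the non-halting machines recursively enumerable, a contradiction. □
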